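# The Least Possible Moments of the Maximum Queue Length During a Busy Period of the M/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be the maximum queue length during a busy period of an $M/G/1$ queue with load $\lambda<1$. The server may preempt without cost, and may have complete, partial or no information about individual service times. Let $W(p)$ be the least load with which a fraction $p$ of the customers could be finished if the others could be abandoned. We show that the infimum of ${\rm Ex}[L]$ over nonanticipating, work-conserving disciplines differs from $\int_0^1 dp/(1-W(p))$ by at most an absolute constant. For each integer $k\ge2$, we find the infimum of ${\rm Ex}[L^k]$ to within a factor depending only on $k$. Both results are uniform in the load, the service distribution and the information, and the Gittins rule, applied in short quanta, attains all the bounds at once. Under finite variance and a slow-variation condition, we also find the exact leading terms as $\lambda\to1$. For example, in the $M/M/1$ queue served by shortest remaining processing time, ${\rm Ex}[L]=\log\log\bigl(1/(1-\lambda)\bigr)+O(1)$.

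**Keywords:** Queueing theory, busy period, scheduling, Gittins index, Lambert series.

**Subject Classification:** 60K25, 90B22, 90B36

## 1. Introduction

We consider a single server whose customers arrive in a Poisson process of rate $1$. Their service times are independent copies of a positive random variable $S$ with ${\rm Ex}[S]=\lambda<1$. Service may be interrupted and resumed without cost, and the server works whenever a customer is present. Let $L$ be the largest number of customers present during a busy period.

If $S$ is exponential and individual service times are unknown to the server, the order of service does not affect the distribution of $L$, and
$$\Pr[L>l]=\frac{(1-\lambda)\lambda^l}{1-\lambda^{l+1}}\tag{1.1}$$
(see Cohen [C, pp. 191–193]). Eschenfeldt, Gross and Pippenger [E] obtained (1.1) from the gambler's ruin problem. Using Lambert series, they deduced that as $\lambda\to1$,
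$${\rm Ex}[L]=\log\frac1{1-\lambda}+O(1),\qquad {\rm Ex}[L^k]\sim\frac{k!\,\zeta(k)}{(1-\lambda)^{k-1}}\quad(k\ge2).\tag{1.2}$$
In general the order of service does matter. Our goal is to find how small it can make the moments of $L$.

We describe the server's knowledge by giving each customer a filtration $({\cal F}_u)_{u\ge0}$, where ${\cal F}_u$ is what is known about him after he has received $u$ units of service. We assume that it is generated by a right-continuous process in a Polish space, and that $S$ is a stopping time. To allow randomization, ${\cal F}_0$ includes an independent uniform variable. The customers, with their filtrations, are independent, identically distributed and independent of the arrival times.

In the *clairvoyant* case, $S$ is known on arrival. In the *blind* case, the server learns only whether the customer has finished. Estimates of size and observable stages of service lie between these extremes. We write $\mu_k$ for the infimum of ${\rm Ex}[L^k]$ over all disciplines that use only the information available (the formal definition is in Section 2).

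Our answers are expressed through a problem about a single customer. A *rule* is a stopping time $\tau\le S$. It *finishes* the customer if $\tau=S$, and *abandons* him otherwise. For $0\le p\le1$ and $r>0$, put
$$\begin{aligned}
W(p)&=\inf\{{\rm Ex}[\tau]:\Pr[\tau=S]\ge p\},\\
c(r)&=\inf_\tau\bigl({\rm Ex}[\tau]+r\Pr[\tau<S]\bigr)=\min_p\bigl(W(p)+r(1-p)\bigr),\\
v(r)&={\rm Ex}[(S\wedge r)^2],
\end{aligned}$$
where $\wedge$ denotes the minimum. Abandonment occurs only in these definitions; in the queue, everyone is served in full.

In Sections 2 and 3 we shall bound the distribution of $L$ from below and above. In Section 4 we shall deduce our main result.

*Theorem 1:* There is an absolute constant $C$ such that, for every load $\lambda<1$, every service distribution and every filtration as above,
$$|\mu_1-\Lambda|\le C,\qquad\text{where}\quad\Lambda=\int_0^1\frac{dp}{1-W(p)}.\tag{1.3}$$

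We always have $W(p)\le\lambda p$, with equality for blind exponential service. Thus (1.3) contains the first formula of (1.2), and shows that the queue of [E] is the worst case up to an additive constant. In Section 5 we shall treat the higher moments, again with no assumption on $S$ beyond ${\rm Ex}[S]<1$.

*Theorem 2:* For each integer $k\ge2$, the ratio of $\mu_k$ to
$$1+\int_1^\infty\left(\frac{v(r)}{1-c(r)}\right)^{k-1}\frac{dr}{r^{k+1}}\tag{1.4}$$
lies between two positive constants that depend only on $k$.

In Section 6 we shall pass to heavy traffic. Fix a customer with service time $S^\circ$ of mean $1$, and take $S=\lambda S^\circ$, rescaling the filtration accordingly. Let $c^\circ$ be the function $c$ belonging to $S^\circ$. For $x>1$, let $R(x)$ be the solution of $1-c^\circ(R)=1/x$, and put $r_\lambda=R\bigl(1/(1-\lambda)\bigr)$.

*Theorem 3:* Suppose that $m_2={\rm Ex}[(S^\circ)^2]$ is finite and that $R$ is slowly varying at infinity. Then for each integer $k\ge2$, as $\lambda\to1$,
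$$\mu_k\sim\frac{k!\,\zeta(k)}{r_\lambda^k}\left(\frac{m_2}{2(1-\lambda)}\right)^{k-1}.\tag{1.5}$$

The upper bounds in all three theorems are attained by the Gittins rule, with service given in quanta of any length $\delta\le(1-\lambda)/2$.

In the clairvoyant case, the shortest remaining processing time (SRPT) discipline minimizes the queue length at every instant (Schrage [S1]). The theorems therefore describe the moments of $L$ under SRPT. For exponential service times they replace (1.2) by
$${\rm Ex}[L]=\log\log\frac1{1-\lambda}+O(1),\qquad {\rm Ex}[L^k]\sim\frac{k!\,\zeta(k)}{(1-\lambda)^{k-1}\log^k\bigl(1/(1-\lambda)\bigr)}\quad(k\ge2).\tag{1.6}$$
In the blind case with a log-convex density, they likewise describe the foreground-background discipline, which is then optimal by a theorem of Righter (see [N, Theorem 2]). Heavy tails can remove the divergence in (1.2) altogether. For Weibull service times of shape $\omega\le1$, we shall see that $\mu_1$ stays bounded as $\lambda\to1$ exactly when $\omega<1$ in the clairvoyant case, and exactly when $\omega<1/2$ in the blind case.

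Most earlier work on optimal scheduling concerns the mean queue length in equilibrium, which the Gittins rule minimizes (see Gittins [G] and Scully and Harchol-Balter [S3]). Its growth in heavy traffic has been found for wide classes of distributions by Lin, Wierman and Zwart [L] for SRPT, and by Kamphorst and Zwart [K] for foreground-background service. For the maximum, Nuyens [N] proved $\Pr[L>l]\le\lambda^l$, and a sharper recursive bound, for foreground-background service with a log-convex density.

The closest work is that of Brázdil, Esparza, Kiefer and Luttenberger [B3], on branching tasks of finitely many types. They gave bounds of gambler's ruin form for the maximum number of tasks, and showed that at critical load its mean is infinite for every online scheduler. Our Proposition 1 is a counterpart of their lower bound. Our upper bound starts from an identity that expresses the number of customers as an integral of work. It is due to Scully, Grosof and Harchol-Balter [S2] (see also [B1] for SRPT).

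Throughout, $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$. Their values may change from line to line.

## 2. The Lower Bound for the Distribution

In this section we shall derive a form of (1.1) that holds as an inequality for every discipline. Let customers $0,1,\ldots$ arrive at times $0=t_0<t_1<\cdots$, and let $T_i(t)\le S_i$ be the service received by customer $i$ up to time $t$. A discipline must be *nonanticipating* in the following sense. For all $k$ and $u_0,\ldots,u_{k-1}$, the event that $T_i(t_k)\le u_i$ for all $i<k$, and on this event the allocation of service up to time $t_k$, are measurable with respect to
$$\sigma(t_1,\ldots,t_k)\vee{\cal F}^0_{u_0}\vee\cdots\vee{\cal F}^{k-1}_{u_{k-1}}.\tag{2.1}$$
This definition permits the server to be shared among several customers.

Given $r$, define the *cost* of a rule $\tau$ to be $H=\tau+r\mathbf 1_{\{\tau<S\}}$.

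*Proposition 1:* Let $r,\gamma>0$, and suppose that ${\rm Ex}[e^{\gamma H}]\ge1+\gamma$ for every rule. Then for every discipline and every integer $l\ge1$,
$$\Pr[L\ge l]\ge\frac{\gamma}{e^{\gamma rl}-1}\ge\frac1{rl}-\frac\gamma2.\tag{2.2}$$

*Proof:* Put $G_u=\exp\bigl(\gamma(u\wedge S)+\gamma r\mathbf 1_{\{u<S\}}\bigr)$. Fix an integer $m$. On the grid of multiples of $1/m$ in $[0,m]$, define
$$Y_m=G_m,\qquad Y_u=G_u\wedge{\rm Ex}[Y_{u+1/m}\mid{\cal F}_u].$$
By backward induction, ${\rm Ex}[Y_0]$ is the minimum of ${\rm Ex}[G_\tau]$ over stopping times on the grid, so ${\rm Ex}[Y_0]\ge1+\gamma$. The process
$$B_u=Y_0\prod_{u'<u}\frac{Y_{u'+1/m}}{{\rm Ex}[Y_{u'+1/m}\mid{\cal F}_{u'}]}$$
is a positive martingale on the grid, and $B_u\le Y_u\le G_u$. (This is the multiplicative duality of Jamshidian [J].) Put $B_u=B_m$ for $u>m$.

Let $Q_k$ be the number of earlier customers present at time $t_k$. Fix $l,n\ge1$, and let $\nu$ be the smaller of $n$ and the first $k\ge1$ with $Q_k\in\{0,l\}$. For $i<\nu$, let $u_i$ be $T_i(t_\nu)$ rounded up to a multiple of $1/m$. The product
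$$\prod_{i<n}\frac{B^i_m}{{\rm Ex}[Y_0]}\,(1+\gamma)\,e^{-\gamma(t_{i+1}-t_i)}$$
has mean $1$. Each event specifying $\nu=k$ and the values of $u_0,\ldots,u_{k-1}$ belongs to the corresponding field (2.1). Conditioning on that field and summing over these events gives
$$1={\rm Ex}\Bigl[e^{-\gamma t_\nu}\prod_{i<\nu}\frac{(1+\gamma)B^i_{u_i}}{{\rm Ex}[Y_0]}\Bigr]\le{\rm Ex}\Bigl[e^{-\gamma t_\nu}\prod_{i<\nu}G^i_{u_i\wedge m}\Bigr].$$
The last integrand is at most $e^{\gamma n(r+1)}$, and $G$ is right-continuous. Letting $m\to\infty$, we obtain $1\le{\rm Ex}[e^{\gamma rQ_\nu-\gamma I}]$, where $I$ is the idle time before $t_\nu$. Since $Q_\nu\le l$, we may now let $n\to\infty$.

If $L>l$, then $Q_\nu=l$ and $I=0$. If $L\le l$, then $Q_\nu=0$ and $I$ is the idle period following the busy period. The event $L\le l$ is decided by the last arrival of the busy period, so conditionally on this event, $I$ is exponential with mean $1$. Thus
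$$1\le e^{\gamma rl}\Pr[L>l]+\frac{1-\Pr[L>l]}{1+\gamma},$$
that is, $\Pr[L>l]\ge\gamma/\bigl((1+\gamma)e^{\gamma rl}-1\bigr)$. This also holds for $l=0$. The rule $\tau=0$ shows that $1+\gamma\le e^{\gamma r}$, which gives the first inequality in (2.2). The second follows from $1/(e^y-1)\ge1/y-1/2$. ∎

The hypothesis of the proposition holds if every rule satisfies
$${\rm Ex}[H]+\frac\gamma2{\rm Ex}[H^2]\ge1.\tag{2.3}$$
We have ${\rm Ex}[H]\ge c(r)$, and hence ${\rm Ex}[H^2]\ge c(r)^2$. We may therefore take $\gamma=2(1-c(r))/c(r)^2$, which yields
$$\Pr[L\ge l]\ge\frac1{rl}-4\bigl(1-c(r)\bigr)\qquad(r\ge1/2).\tag{2.4}$$
(If $c(r)<1/2$, the right-hand side is negative.) Since $H\ge S\wedge r$, we may also take $\gamma=2/A(r)$, where $A(r)=v(r)/(1-c(r))$. This yields
$$\Pr[L\ge l]\ge\frac1{2rl}\qquad\text{whenever }l\le\frac{A(r)}{2r}.\tag{2.5}$$

## 3. The Upper Bound for the Distribution

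In this section we shall define the discipline that attains our bounds, and reduce its maximum queue length to maxima of work. Fix $0<\delta\le(1-\lambda)/2$. Service is given in uninterrupted *steps*. In one step, a customer who has already received service $u$ receives a further amount $\Delta=\delta\wedge(S-u)$. His *state* $y$, which is everything observed about him, then changes to a new state $y'$. These states form a Markov chain. Let $m(y)$ be the mean remaining service time in state $y$; it is almost surely finite.

Let $U(y,r)$ be the least mean cost from state $y$, over rules that abandon only between steps. It vanishes for a finished customer, and otherwise
$$U(y,r)=r\wedge{\rm Ex}[\Delta+U(y',r)\mid y].$$
For an unfinished customer, $U(y,r)$ is concave in $r$, is at most $r\wedge m(y)$, and equals $r$ when $r\le{\rm Ex}[\Delta\mid y]$. The values of $r$ with $U(y,r)=r$ therefore form an interval. Its right endpoint is the *rank* of $y$ (the reciprocal of the Gittins index). Our discipline gives each step to a customer of least rank, breaking ties by order of arrival.

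Given $r$, call a customer *low* if his rank is less than $r$. Serving him as long as he is low and unfinished attains $U(y,r)$, by the displayed equation and the boundedness of $U$. Let $\sigma$ be the amount of service given by this rule, and let $w(y,r)={\rm Ex}[\sigma\mid y]$. Then $w(y,r)$ is nondecreasing in $r$, is at most $r\wedge m(y)$, and vanishes unless the customer is low.

The probability of abandonment under an optimal rule is a supergradient of $U(y,\cdot)$ at $r$. Thus $w=U-r\,\partial U/\partial r$, or equivalently $w/r^2=-\partial(U/r)/\partial r$, for almost every $r$. Since $U/r$ falls from $1$ to $0$, we obtain the identity of [S2]:
$$\int_0^\infty w(y,r)\,\frac{dr}{r^2}=1.\tag{3.1}$$

Call a step *opening* (for the given $r$) if it is the first step of the busy period, or if it serves a customer who is not low. A *round* consists of an opening step and all subsequent steps before the next opening step. When a round begins, no customer other than the one served is low.

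Let $X_r(n)$ be the sum of $w(y,r)$ over the customers present after step $n$. Let $J_r(n)$ be the number of arrivals from the beginning of the round containing step $n$ to the end of that step. Write $X_r^*$ and $J_r^*$ for their maxima over the steps $n\ge1$ of the busy period. At most $1+J_r(n)$ customers are low after step $n$. Also, the queue length during a step exceeds its value after the step by at most $1$. Splitting (3.1) at $r=1/2$ therefore gives
$$L\le2+J^*_{1/2}+\int_{1/2}^\infty X_r^*\,\frac{dr}{r^2}.\tag{3.2}$$

Now fix $r$ and put $\kappa=r+1$. Let $\lambda_r$ be the mean of $\sigma$ for a new customer, and let $\eta_r=1-\lambda_r$. If $\sigma>t$, the step under way at $t$ lasts at most one more unit, and the mean of the rest of $\sigma$, given the state after that step, is at most $r$. Hence
$${\rm Ex}[(\sigma-t)^+]\le\kappa\Pr[\sigma>t]\qquad(t\ge0).\tag{3.3}$$
Multiplying by $j(j-1)t^{j-2}$ and integrating gives ${\rm Ex}[\sigma^j]\le j\kappa\,{\rm Ex}[\sigma^{j-1}]$ for $j\ge2$. So for $0<\gamma<1/\kappa$,
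$${\rm Ex}[e^{\gamma\sigma}]\le1+\gamma\,{\rm Ex}[\sigma]+\frac{\gamma^2\,{\rm Ex}[\sigma^2]}{2(1-\gamma\kappa)}\le1+\frac{\gamma\,{\rm Ex}[\sigma]}{1-\gamma\kappa}.\tag{3.4}$$
These bounds hold from any initial state or distribution of states. They also hold for the service $\sigma'$ given by making one step unconditionally and then following the rule.

From (3.3) we also have ${\rm Ex}[(\sigma-\kappa)^+]\le\kappa\Pr[\sigma>\kappa]$ and ${\rm Ex}[((\sigma-\kappa)^+)^2]\le2\kappa^2\Pr[\sigma>\kappa]$. Thus for a new customer,
$${\rm Ex}[\sigma^2]\le5\,{\rm Ex}[(\sigma\wedge\kappa)^2]\le5v(\kappa).\tag{3.5}$$

Let $M(n)$ be the sum of $m(y)$ over the customers present after step $n$. Each step changes it by $-(1-\lambda)\Delta$ in conditional mean. It is therefore a nonnegative supermartingale with initial mean $\lambda$. Since $X_r(n)\le M(n)$,
$$\Pr[X_r^*\ge x]\le1/x.\tag{3.6}$$
The next proposition supplies the cutoff for this bound. Let $T$ be the length of the busy period.

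*Proposition 2:* Let $0<\gamma<1/\kappa$ and $\theta\ge1$, and suppose that $\theta\,{\rm Ex}[e^{\gamma\sigma}]\le1+\gamma$ for a new customer. Let $\xi$ be a positive, possibly infinite, random time independent of the queue. Then for $z>1$,
$$\Pr\bigl[\max(e^{\gamma X_r^*},\theta^{J_r^*})\ge z\bigr]\le\Pr[T>\xi]+\frac{\gamma\,\bigl(1+(\lambda-\lambda_r)({\rm Ex}[T\wedge\xi]+1)\bigr)}{(1-\gamma\kappa)(z-1)}.\tag{3.7}$$

*Proof:* Put $f(y)={\rm Ex}[e^{\gamma\sigma}\mid y]$, with $f=1$ for a finished customer, and let
$$Z(n)=\theta^{J_r(n)}\prod f(y),$$
the product being over the customers present after step $n$. By Jensen's inequality, $Z(n)\ge\theta^{J_r(n)}e^{\gamma X_r(n)}\ge1$.

Condition on the past and on the outcome $(\Delta,y')$ of a step. The arrivals during the step then multiply $Z$ by a factor of mean
$$\exp\bigl(\Delta(\theta\,{\rm Ex}[e^{\gamma\sigma}]-1)\bigr)\le e^{\gamma\Delta}.$$
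For a low customer, ${\rm Ex}[e^{\gamma\Delta}f(y')\mid y]=f(y)$. Hence $Z$ is a supermartingale within each round.

For an opening step that serves a customer in state $y$, put $w'={\rm Ex}[\sigma'\mid y]$. By (3.4), the conditional mean of $Z-1$ after this step is at most $\gamma w'/(1-\gamma\kappa)$. The conditional probability that $Z$ reaches $z$ during the round is therefore at most
$$\frac{\gamma w'}{(1-\gamma\kappa)(z-1)}.\tag{3.8}$$

It remains to sum $w'$ over the rounds. Regard $\xi$ as known at the start. Let $D(n)$ be the total duration of the first $n$ steps, and let $\nu$ be the first $n$ with $D(n)\ge T\wedge\xi$. Set $X_r(0)=0$. In conditional mean, an opening step changes $X_r$ by $w'-\eta_r\Delta$, and any other step changes it by $-\eta_r\Delta$. The expected sum of $w'$ over opening steps up to $\nu\wedge n$ is thus
$$\begin{aligned}
{\rm Ex}[X_r(\nu\wedge n)]+\eta_r{\rm Ex}[D(\nu\wedge n)]&\le{\rm Ex}[M(\nu\wedge n)]+\eta_r{\rm Ex}[D(\nu\wedge n)]\\
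&=\lambda+(\lambda-\lambda_r)\,{\rm Ex}[D(\nu\wedge n)].
\end{aligned}$$
We have $D(\nu)\le(T\wedge\xi)+1$, and $\nu$ is the last step of the busy period unless $T>\xi$. Letting $n\to\infty$ and summing (3.8) proves (3.7). ∎

We now choose the parameters. Put
$$a_r=\frac{1+v(\kappa)}{\eta_r},\qquad b_r=\max(a_r,\kappa),\qquad
\beta_r=\begin{cases}1/a_r&\text{if }a_r\ge\kappa,\\ \kappa^{-1/2}&\text{if }a_r<\kappa,\end{cases}$$
and take $\gamma=1/(10b_r)$. By (3.4) and (3.5), a new customer has ${\rm Ex}[e^{\gamma\sigma}]\le1+\gamma-\gamma\eta_r/2$. We may thus take $\theta=(1+\gamma)/(1+\gamma-\gamma\eta_r/2)$.

Let $\xi$ be exponential with rate $s$, and put $q=s+\Pr[T>\xi]$. Then $\Pr[T>\xi]\le q$ and ${\rm Ex}[T\wedge\xi]\le q/s$, and every $q>0$ arises from some $s>0$. The classical busy-period equation ${\rm Ex}[e^{-sT}]={\rm Ex}[e^{-qS}]$ (see [C]) says that
$$s=q-1+{\rm Ex}[e^{-qS}]\ge{\rm Ex}[e^{-qS}-1+qS].$$
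The function $e^{-y}-1+y$ is increasing for $y\ge0$, and is at least $y^2/3$ on $[0,1]$. So $s\ge q^2v(\kappa)/3$ when $q\le1/\kappa$. By Jensen's inequality we also have $s\ge q-1+e^{-q}\ge q^2/3$ when $q\le1$.

For $z\ge2$, the right-hand side of (3.7) is at most $q+(4\gamma/z)(2+\eta_rq/s)$. If $a_r\ge\kappa$, take $q=1/(a_r\sqrt z)$, which gives $\eta_rq/s\le6\sqrt z$. If $a_r<\kappa$, take $q=1/\sqrt{\kappa z}$, which gives $\eta_rq/s\le3\sqrt{\kappa z}$. In either case the bound is at most $5\beta_r/\sqrt z$. In particular,
$$\Pr[X_r^*\ge x]\le5\beta_r\,e^{-x/(20b_r)}\qquad(x\ge10b_r).\tag{3.9}$$

For $r=1/2$ we have $\eta_r\ge1/2$ and $v(\kappa)\le\kappa=3/2$. Hence $b_r\le5$ and $\theta\ge1+1/204$. The same bound then gives $J^*_{1/2}$ a geometric tail with absolute constants, so that
$${\rm Ex}[(J^*_{1/2})^k]\le C_k\qquad(k\ge1).\tag{3.10}$$

## 4. The Mean

In this section we shall prove Theorem 1. Randomizing between rules shows that $W$ is convex, with $W(0)=0$ and $W(p)\le\lambda p$. Also $W(p)\ge\int_0^pF^{-1}(t)\,dt$, where $F^{-1}$ is the quantile function of $S$. Thus $W$ is continuous on $[0,1]$ and has positive slope on $(0,1)$.

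Put $g(p)=1-W(p)$, and let $p_r$ minimize $W(p)-rp$. Then $W'\le r$ to the left of $p_r$, and $W'\ge r$ to the right. Writing $1/W'(p)=\int_{W'(p)}^\infty dr/r^2$ and changing the order of integration gives
$$\Lambda=\int_0^1\frac1{W'(p)}\,\frac{W'(p)}{g(p)}\,dp=\int_0^\infty\log\frac1{g(p_r)}\,\frac{dr}{r^2}.\tag{4.1}$$
Since $g\ge1/2$ on $[0,p_{1/2}]$, the range $r<1/2$ contributes at most $\int_0^{p_{1/2}}dp/g(p)\le2$.

For the lower bound, start from ${\rm Ex}[L]=\int_1^\infty\Pr[L\ge\lfloor x\rfloor]\,dx$ and substitute
$$x(p)=1+\int_0^p\frac{dt}{g(t)^2}.$$
At the point $x(p)$, apply (2.4) with $r=W'(p)$. For this value of $r$ we have $1-c(r)=g(p)-(1-p)W'(p)$. Hence every discipline satisfies
$${\rm Ex}[L]\ge\int_{p_{1/2}}^1\frac{x'(p)}{W'(p)\,x(p)}\,dp-4\int_{p_{1/2}}^1\frac{g(p)-(1-p)W'(p)}{g(p)^2}\,dp.\tag{4.2}$$
The second integrand is nonnegative on $[0,1]$, and is the derivative of $-(1-p)/g(p)$. The second integral is therefore at most $1$. As in (4.1), the first integral equals
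$$\int_{1/2}^\infty\log\frac{x(p_r)}{x(p_{1/2})}\,\frac{dr}{r^2}.$$
Here $x(p_{1/2})\le5$, while
$$x(p_r)\ge1+\frac1r\int_0^{p_r}\frac{W'(t)}{g(t)^2}\,dt=1+\frac1r\Bigl(\frac1{g(p_r)}-1\Bigr)\ge\frac1{(1+r)\,g(p_r)}.$$
Combining these estimates with (4.1), we obtain
$${\rm Ex}[L]\ge\Lambda-6-\int_{1/2}^\infty\log\bigl(5(1+r)\bigr)\frac{dr}{r^2}\ge\Lambda-12.$$

For the upper bound, use the discipline of Section 3. Integrate (3.6) from $1$ to $10b_r\kappa$, and (3.9) beyond that point. This gives
$${\rm Ex}[X_r^*]\le1+\log(10b_r\kappa)+100\,\beta_rb_r\,e^{-\kappa/2}.$$
We have $\beta_rb_r\le\sqrt\kappa$. We also have $b_r\le2\kappa/\eta_r$, because $v(\kappa)\le\kappa$. Thus
$${\rm Ex}[X_r^*]\le\log\frac1{\eta_r}+2\log(r+1)+C,$$
and (3.2) and (3.10) yield
$${\rm Ex}[L]\le C+\int_0^\infty\log\frac1{\eta_r}\,\frac{dr}{r^2}.\tag{4.3}$$

Let $W_\delta$ be defined like $W$, but using only rules that abandon between steps. The rule defining $\lambda_r$ has least mean cost among these, so $\lambda_r$ is the value of $W_\delta$ at a minimizer of $W_\delta(p)-rp$. By (4.1) applied to $W_\delta$, the integral in (4.3) is $\int_0^1dp/(1-W_\delta(p))$.

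Postponing each abandonment to the end of a step shows that $W_\delta(p)\le W(p)+\delta(1-p)$. Since $g(p)\ge1-p$, it follows that $1-W_\delta(p)\ge(1-\delta)g(p)$. The integral is therefore at most $\Lambda/(1-\delta)$. This is at most $\Lambda+1$, because $\Lambda\le1/(1-\lambda)$ and $\delta\le(1-\lambda)/2$. Theorem 1 is proved.

## 5. The Higher Moments

In this section we shall prove Theorem 2. Recall that $A(r)=v(r)/(1-c(r))$, which is nondecreasing in $r$.

For any set of positive numbers $r$, the integral of $dr/r^2$ over the set is at most the supremum of $1/r$ on it. So (2.5) implies
$$\Pr[L\ge l]\ge\frac1{2l}\int_1^\infty\mathbf 1_{\{l\le A(r)/(2r)\}}\,\frac{dr}{r^2}.$$
Since $l^k-(l-1)^k\ge l^{k-1}$, summation by parts gives
$${\rm Ex}[L^k]\ge\frac12\int_1^\infty\sum_{1\le l\le A(r)/(2r)}l^{k-2}\,\frac{dr}{r^2}\ge\frac1{2(k-1)}\int_1^\infty\left(\Bigl(\frac{A(r)}{4r}\Bigr)^{k-1}-1\right)\frac{dr}{r^2}.$$
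Together with $L\ge1$, this proves the lower bound.

For the upper bound, write $\|Y\|_j={\rm Ex}[Y^j]^{1/j}$. For every real $j>1$, (3.6) and (3.9) give ${\rm Ex}[(X_r^*)^j]\le C_j(b_r^{j-1}+\beta_rb_r^j)$. Hence
$$\|X_r^*\|_j\le C_j\begin{cases}a_r^{1-1/j}&\text{if }a_r\ge r+1,\\ (r+1)^{1-1/(2j)}&\text{if }a_r<r+1.\end{cases}\tag{5.1}$$
Since $X_r^*$ is nondecreasing in $r$, the integral in (3.2) is at most $\sum_{i\ge0}Y_i$, where $Y_i=2^{-i}X^*_{2^i}$. By Minkowski's inequality, the terms falling under the second case of (5.1) have a sum whose $k$-norm is at most $C_k$.

For the remaining terms, put $h_i=2^{-i}a_{2^i}^{1-1/k}$ and $\epsilon=1/(2k-2)$, and expand the $k$-th power of their sum. To a product with indices $i_1\le\cdots\le i_k$, apply Hölder's inequality with exponent $2k$ for the first factor, $2k/3$ for the last, and $k$ for the others. By (5.1),
$$\begin{aligned}
{\rm Ex}[Y_{i_1}\cdots Y_{i_k}]&\le C_k\,h_{i_1}\cdots h_{i_k}\Bigl(\frac{a_{2^{i_1}}}{a_{2^{i_k}}}\Bigr)^{1/(2k)}\\
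&=C_k\,h_{i_1}\cdots h_{i_k}\Bigl(\frac{2^{i_1}h_{i_1}}{2^{i_k}h_{i_k}}\Bigr)^{\epsilon}\\
&\le C_k\,2^{-\epsilon(i_k-i_1)}\max_{1\le j\le k}h_{i_j}^k.
\end{aligned}$$
At most $k(2n+1)^{k-1}$ tuples contain a given index and have $i_k-i_1=n$. Summing, and using (3.2) and (3.10), we obtain
$${\rm Ex}[L^k]\le C_k\Bigl(1+\sum_{i\ge0}2^{-ik}a_{2^i}^{k-1}\Bigr).\tag{5.2}$$

It remains to compare $a_r$ with $A(r)$. Postponing abandonment to the end of a step shows that $\lambda_r\le c(r)+\delta$, so
$$\eta_r\ge\bigl(1-c(r)\bigr)/2.\tag{5.3}$$
For $r\ge1$ we have $v(r+1)\le4v(r)$. The rule $\tau=S\wedge r$ gives $c(r)\le2\,{\rm Ex}[S\wedge r]\le2\sqrt{v(r)}$. Thus either $c(r)<1/2$ or $v(r)\ge1/16$, and in both cases $1/(1-c(r))\le2+16A(r)$. It follows that $a_r\le C(1+A(r))$ for $r\ge1$. Since $A$ is nondecreasing, the right-hand side of (5.2) is at most $C_k$ times (1.4). Theorem 2 is proved.

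## 6. The Leading Terms of the Moments

In this section we shall prove Theorem 3, and then work out some examples. Put $d(r)=1-c^\circ(r)$. This function is convex, falls from $1$ to $0$, and satisfies $d(r)\ge1-r$. Thus $R$ is well defined and $r_\lambda\ge\lambda$. We have
$$1-c(r)=1-\lambda+\lambda\,d(r/\lambda).$$
Write $x=1/(1-\lambda)$, and fix $\alpha>1$. Slow variation of $R$ gives
$$r_\lambda=x^{o(1)},\qquad d(\alpha r_\lambda)=o(1-\lambda).\tag{6.1}$$

For the lower bound, take $r=\alpha^2r_\lambda$ and $\gamma=2\alpha(1-\lambda)/m_2$. A rule that abandons with probability $\phi$ has
$${\rm Ex}[H]\ge c(\alpha r_\lambda)+(\alpha^2-\alpha)r_\lambda\phi=1-(1+o(1))(1-\lambda)+(\alpha^2-\alpha)r_\lambda\phi.$$
If $\phi\ge\sqrt{1-\lambda}$, this exceeds $1$ for $\lambda$ near $1$. Otherwise ${\rm Ex}[H^2]\ge{\rm Ex}[S^2\mathbf 1_{\{\tau=S\}}]\ge m_2-o(1)$, uniformly over such rules. In either case (2.3) holds for $\lambda$ near $1$. Proposition 1 now bounds the moments by a Lambert series:
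$${\rm Ex}[L^k]\ge\gamma\sum_{l\ge1}\frac{l^k-(l-1)^k}{e^{\gamma rl}-1}\sim\frac{k!\,\zeta(k)}{\gamma^{k-1}r^k}.$$
The last step uses $\gamma r\to0$ and the estimate $\sum_{l\ge1}l^{k-1}/(e^{hl}-1)\sim(k-1)!\,\zeta(k)/h^k$ as $h\to0$, from [E, Section 3]. Letting $\alpha\to1$ gives the lower bound in (1.5).

For the upper bound, fix $K>2$, and split the integral in (3.2) at $r_\lambda/\alpha$ and $Kr_\lambda$. The middle part is at most $\alpha X_r^*/r_\lambda$, where $r=Kr_\lambda$. Let $\phi$ be the abandonment probability of the rule defining $\lambda_r$. Then $\lambda_r+r\phi\le\lambda$ and $\lambda_r+r\phi/2\ge c(r/2)$. By (6.1), with $K/2$ in place of $\alpha$,
$$\lambda-\lambda_r\le2\bigl(\lambda-c(r/2)\bigr)=o(1-\lambda).$$
Apply Proposition 2 with $\theta=1$, $\xi=\infty$ and $\gamma=2(1-\lambda)/(\alpha m_2)$. Its hypothesis holds for $\lambda$ near $1$ by (3.4), since $\sigma\le S$ and $\gamma\kappa\to0$. As ${\rm Ex}[T]=\lambda/(1-\lambda)$, we obtain $\Pr[X_r^*\ge t]\le(1+o(1))\gamma/(e^{\gamma t}-1)$, uniformly in $t>0$. Hence
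$${\rm Ex}[(X_r^*)^k]\le(1+o(1))\int_0^\infty\frac{k\gamma\,t^{k-1}}{e^{\gamma t}-1}\,dt=(1+o(1))\,\frac{k!\,\zeta(k)}{\gamma^{k-1}}.\tag{6.2}$$

We estimate the other two parts in $k$-norm by Minkowski's inequality and (5.1), with constants that may now depend on $k$ and on the fixed customer. The second case of (5.1) contributes $O(1)$ in all, as does $2+J^*_{1/2}$. By (6.1), this is $o(x^{1-1/k}/r_\lambda)$. Since $a_r\le(1+m_2)x$, the range $r>Kr_\lambda$ contributes a further $O\bigl(x^{1-1/k}/(Kr_\lambda)\bigr)$.

In the range $1/2\le r\le r_\lambda/\alpha$, put $y=1/d(r/\lambda)$, so that $R(y)=r/\lambda$. Then $a_r=O(y)$ by (5.3), and slow variation forces $y/x\to0$ uniformly in this range. Potter's bound [B2, Theorem 1.5.6] gives $R(x)/R(y)=O\bigl((x/y)^{1/8}\bigr)$. Therefore
$$\frac{y^{1-1/k}}{r^2}\le\frac{x^{1-1/k}(y/x)^{1/2}}{r^2}=O\left(\frac{x^{1-1/k}(y/x)^{1/4}}{r_\lambda^2}\right),$$
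and this range contributes $o(x^{1-1/k}/r_\lambda)$. We combine these estimates with (6.2), let $\lambda\to1$, and then let $K\to\infty$ and $\alpha\to1$. This proves Theorem 3.

We turn to the examples. Write $\ell=\log\bigl(1/(1-\lambda)\bigr)$, and let $\asymp$ denote equality to within constant factors as $\lambda\to1$.

For clairvoyant exponential service, the cheapest way to finish a fraction $1-e^{-y}$ of the customers is to serve those with $S^\circ\le y$. Thus
$$\Lambda=\int_0^\infty\frac{dy}{\lambda(1+y)+e^{y-\ell}}=\log\ell+O(1).$$
Also $d(r)=e^{-r}$, so $r_\lambda=\ell$, and $m_2=2$. Theorems 1 and 3 now give (1.6). In particular, under SRPT,
$${\rm Var}[L]\sim\frac{\pi^2}{3(1-\lambda)\,\ell^2}.$$

Next let $\Pr[S^\circ>t]=\exp\bigl(-(t/t_*)^\omega\bigr)$, with $0<\omega\le1$ and $t_*$ chosen to make the mean $1$. Put $y=(t/t_*)^\omega$ and $p=1-e^{-y}$. In the clairvoyant case, $W(p)=\lambda\,{\rm Ex}[S^\circ\mathbf 1_{\{S^\circ\le t\}}]$. In the blind case, every rule is a mixture of rules that abandon after a fixed amount of service. Since the hazard rate is nonincreasing, mixing gains nothing, and $W(p)=\lambda\,{\rm Ex}[S^\circ\wedge t]$. In both cases
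$$\Lambda\asymp\int_0^\infty\frac{dy}{(1+y)^j+e^{y-\ell}}\asymp\int_0^\ell\frac{dy}{(1+y)^j},$$
with $j=1/\omega$ in the clairvoyant case and $j=1/\omega-1$ in the blind case. Thus $\mu_1$ is bounded if $j>1$, is of order $\log\ell$ if $j=1$, and is of order $\ell^{1-j}$ if $j<1$. This gives the thresholds $\omega=1$ and $\omega=1/2$ stated in Section 1.

Finally, suppose that $\Pr[S^\circ>t]$ lies between positive constant multiples of $t^{-\omega}$ for large $t$, where $\omega>1$. Whatever the filtration, we have for every $t$
$${\rm Ex}[(S^\circ-t)^+]-r\Pr[S^\circ>t]\le d(r)\le{\rm Ex}[(S^\circ-r)^+].$$
Taking $t$ to be a large multiple of $r$ shows that $d(r)$ is of order $r^{1-\omega}$. Moreover $v(r)$ is of order $r^{2-\omega}$, $\log r$ or $1$, according as $\omega<2$, $\omega=2$ or $\omega>2$. By Theorem 2, for an integer $k\ge2$ the moment $\mu_k$ stays bounded as $\lambda\to1$ if and only if
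$$(\omega-2)\,k<\omega-1.$$
Thus when such a service time has infinite variance, the discipline of Section 3 keeps every moment of $L$ bounded as the load approaches $1$.
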